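# Catoni's mean estimator with a data-dependent scale: an elementary deviation bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Catoni's theorem that an M-estimator of the mean has deviations of Gaussian order for heavy-tailed samples, whether the variance is known or estimated from the same sample. The original proof for an estimated variance uses a randomized scale, a PAC-Bayes inequality and a specially constructed majorant of the influence function. We replace all three by a maximal inequality that follows from the fundamental theorem of calculus and the Cauchy–Schwarz inequality. The estimator and the confidence interval are unchanged. The failure probability is slightly improved, and all admissible influence functions are covered, instead of only the narrowest one.

## 1. Introduction

This paper concerns the estimation of the mean $m$ of a real random variable of finite variance $v$ from $n$ independent observations. Catoni [1] introduced M-estimators $\widehat\theta_\alpha$, indexed by a scale $\alpha$, whose error at confidence level $1-2\epsilon$ is at most about
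$$
\sqrt{\frac{2v\log(\epsilon^{-1})}{n}},
$$
as for the empirical mean of a Gaussian sample. The right scale depends on $v$, so his theorem has two forms. In [1, Proposition 2.4], $v$ is known. In [1, Proposition 4.5], it is replaced by an arbitrary estimate $\widehat v$, computed from the same sample and accurate up to a factor $e^{\zeta}$. We prove both forms, with their constants and on their whole range of parameters, as Corollaries 3.2 and 3.3.

Nearly all the work in the original proof comes from the dependence of the scale on the sample. The scale is perturbed by a uniform random variable, and its distribution is compared with a prior through a PAC-Bayes inequality. Undoing the perturbation requires a Jensen-type inequality for a non-convex influence function [1, Lemma 4.4 and Section 7.2]. This in turn rests on an auxiliary function defined in three pieces. It produces a numerical constant $a\simeq4.43$ and restricts the result to one influence function.

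We use none of these steps. If the estimator is too large at scale $\alpha$, then a certain product $Z(\alpha)$ of expectation one is large. We bound $\sup_\alpha Z(\alpha)$ by integrating $|Z'|$, and we bound $\mathbb E|Z'|$ by computing one second moment. Markov's inequality then controls a whole interval of scales at once.

The simplification concerns the general theorem, with an estimated variance. When the variance is known, the interval is a point and our argument reduces to Catoni's Chernoff bound, which was already short (see also [7, Section 2.2] and [12, Theorem 1]). We claim no new idea for that special case.

We know of no proof of [1, Proposition 4.5] other than the original one. Later sharp results with a data-dependent scale concern other estimators and use more tools. Devroye, Lerasle, Lugosi and Oliveira [3] truncate at estimated levels under a kurtosis bound, and prove that the truncation is insensitive to these levels. Lee and Valiant [6] need no information on the variance. They reach the sharp constant up to a factor $1+o(1)$, using a mesh of scales, Lipschitz estimates and duality. Rubtsov [10] obtains explicit constants in that setting by dividing the scales into ranges and checking inequalities by computer. Closer in spirit is the work of Ming, Ramdas, Shen, Wang and Waudby-Smith [8], who control the supremum of a product of independent factors over a tuning parameter. Their factors are affine in the parameter, whereas ours are not, and their method is different.

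The ingredients of our maximal inequality are classical. Bounding a function by the integral of its derivative is the device of Gallagher's proof of the large sieve [4], and it is related to Davies' bound for tests with a nuisance parameter [2]. The link between the supremum of a likelihood ratio and Fisher information is familiar in parametric estimation [5] and in universal coding [9, 11]. Our contribution is to observe that, for Catoni's polynomial $\varphi(x)=1+x+x^2/2$, this Fisher information is controlled by the second moment alone, and well enough to recover his constants.

## 2. A deviation bound on an interval of scales

Let $Y_1,\dots,Y_n$ be i.i.d. with mean $m$ and finite variance $v>0$. In this section and the next, $v$ may also be any upper bound on the variance. Put
$$
\varphi(x)=1+x+x^2/2 .
$$
As in [1], let $\psi:\mathbb R\to\mathbb R$ be any non-decreasing function such that
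$$
-\log\varphi(-x)\le\psi(x)\le\log\varphi(x),\qquad x\in\mathbb R. \tag{2.1}
$$
An example is $\psi(x)=\operatorname{sign}(x)\log\varphi(|x|)$. For $\alpha>0$, let $\widehat\theta_\alpha$ be any solution $\theta$ of
$$
\sum_{i=1}^n\psi\bigl[\alpha(Y_i-\theta)\bigr]=0 .
$$
We only use the fact that this sum is non-negative to the left of $\widehat\theta_\alpha$ and non-positive to its right. If $\psi$ is discontinuous, any point with this property can be taken.

Our only lemma is the following. Its proof is in Section 5.1.

**Lemma 2.1.** *Let $X_1,\dots,X_n$ be i.i.d. with $\mathbb E(X_1^2)\le\sigma^2$, and put*
$$
M(\alpha)=\mathbb E\,\varphi(\alpha X_1),\qquad Z(\alpha)=\prod_{i=1}^n\frac{\varphi(\alpha X_i)}{M(\alpha)} .
$$
*For any $\alpha_-\le\alpha_+$,*
$$
\mathbb E\Bigl[\,\sup_{\alpha_-\le\alpha\le\alpha_+}Z(\alpha)\Bigr]\le1+(\alpha_+-\alpha_-)\,\sigma\sqrt n .
$$

Fix a deviation level $d>0$ and put $\sigma^2=v+d^2$. Suppose that $\lambda>0$ and $0<\alpha_-\le\alpha_+$ satisfy
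$$
n\Bigl(\alpha d-\frac{\alpha^2\sigma^2}{2}\Bigr)\ge\lambda\qquad\text{for }\alpha=\alpha_-\text{ and }\alpha=\alpha_+ . \tag{2.2}
$$
By concavity, the same inequality holds on $[\alpha_-,\alpha_+]$. Taking $X_i=Y_i-m-d$, we therefore have on this interval
$$
M(\alpha)\le1-\alpha d+\alpha^2\sigma^2/2\le e^{-\lambda/n}.
$$
If $\widehat\theta_\alpha>m+d$ for some $\alpha\in[\alpha_-,\alpha_+]$, then
$$
0\le\sum_{i=1}^n\psi(\alpha X_i)\le\log\prod_{i=1}^n\varphi(\alpha X_i),
$$
so that $Z(\alpha)\ge M(\alpha)^{-n}\ge e^\lambda$. The case $\widehat\theta_\alpha<m-d$ is the same, with $X_i=m-d-Y_i$ and the function $x\mapsto-\psi(-x)$, which also satisfies (2.1). Markov's inequality, applied to $\sup Z$ in each case, gives the following result.

**Proposition 2.2.** *Assume (2.2) and put $\epsilon=\bigl[1+(\alpha_+-\alpha_-)\sigma\sqrt n\bigr]e^{-\lambda}$. With probability at least $1-2\epsilon$,*
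$$
|\widehat\theta_\alpha-m|\le d\qquad\text{for all }\alpha\in[\alpha_-,\alpha_+].
$$
*Each of the two one-sided bounds holds with probability at least $1-\epsilon$.*

## 3. Mean estimates with a known or an estimated variance

It remains to choose the parameters. Let $\lambda>0$ and $\zeta\ge0$ be such that
$$
\eta=\frac{2\lambda\cosh(\zeta/2)^2}{n}<1 .
$$
To a guess $w>0$ of the variance, associate the scale
$$
\alpha(w)=\sqrt{\frac{2\lambda(1-\eta)}{nw}} .
$$
Take $d=\sqrt{\eta v/(1-\eta)}$, so that $\sigma^2=v/(1-\eta)$ and $d=\sigma\sqrt\eta$. If $|\log(w/v)|\le\zeta$, then $\alpha(w)$ lies between the two values
$$
\alpha_\pm=\frac{e^{\pm\zeta/2}}{\sigma}\sqrt{\frac{2\lambda}{n}} .
$$
These satisfy
$$
n\Bigl(\alpha_\pm d-\frac{\alpha_\pm^2\sigma^2}{2}\Bigr)=\lambda\bigl[2e^{\pm\zeta/2}\cosh(\zeta/2)-e^{\pm\zeta}\bigr]=\lambda
$$
and $(\alpha_+-\alpha_-)\sigma\sqrt n=\sqrt{8\lambda}\,\sinh(\zeta/2)$. Proposition 2.2 thus becomes our main statement.

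**Proposition 3.1.** *Put*
$$
\epsilon=\bigl[1+\sqrt{8\lambda}\,\sinh(\zeta/2)\bigr]e^{-\lambda}. \tag{3.1}
$$
*With probability at least $1-2\epsilon$, simultaneously for all $w$ such that $|\log(w/v)|\le\zeta$,*
$$
\bigl|\widehat\theta_{\alpha(w)}-m\bigr|\le\sqrt{\frac{\eta v}{1-\eta}} .
$$

Since the bound is simultaneous, $w$ may depend on the sample in any way. We now read off Catoni's two statements.

### 3.1. Known variance

**Corollary 3.2** ([1, Proposition 2.4]). *Let $\epsilon\in(0,1)$ and $L=\log(\epsilon^{-1})$. In each of the following cases, $|\widehat\theta_\alpha-m|\le d$ with probability at least $1-2\epsilon$.*

*(i) $n>2L$, and*
$$
d=\sqrt{\frac{2vL}{n-2L}},\qquad\alpha=\sqrt{\frac{2L}{n(v+d^2)}} .
$$

*(ii) $n>2(1+L)$, $\alpha=\sqrt{2/(nv)}$, and*
$$
d=\frac{1+L}{\frac12+\frac12\sqrt{1-2(1+L)/n}}\sqrt{\frac v{2n}}\;\le\;\frac{1+L}{1-(1+L)/n}\sqrt{\frac v{2n}} .
$$

*Proof.* Case (i) is Proposition 3.1 with $\zeta=0$ and $\lambda=L$.

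In case (ii), put $R=\sqrt{1-2(1+L)/n}$. Then $\alpha d=1-R$, so
$$
n\bigl(\alpha d-\alpha^2\sigma^2/2\bigr)=n(1-R^2)/2-1=L .
$$
Apply Proposition 2.2 with $\alpha_-=\alpha_+=\alpha$ and $\lambda=L$. The upper bound on $d$ follows from $R\ge R^2$. $\square$

### 3.2. Estimated variance

**Corollary 3.3.** *Let $\widehat v$ be any positive estimate such that $|\log(\widehat v/v)|\le\zeta$ with probability at least $1-2\epsilon_1$. Let $\epsilon_2\in(0,1)$, $c\ge4/e$ and $x>0$ satisfy $u=cx^2\sinh(\zeta/2)^2<1$. Put*
$$
\lambda=\frac{\log(1+x^{-1})+\log(\epsilon_2^{-1})}{1-u},\qquad\eta=\frac{2\lambda\cosh(\zeta/2)^2}{n}.
$$
*Assume that $\eta<1$, and let $\widehat\alpha=\sqrt{2\lambda(1-\eta)/(n\widehat v)}$. With probability at least $1-2\epsilon_1-2\epsilon_2$,*
$$
|\widehat\theta_{\widehat\alpha}-m|\le\sqrt{\frac{\eta v}{1-\eta}}\le\sqrt{\frac{\eta\widehat v}{1-\eta}}\;e^{\zeta/2}\le\sqrt{\frac{\eta v}{1-\eta}}\;e^{\zeta}.
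$$

*Proof.* The inequality $e^t\ge et$ gives $e^{u\lambda}\ge\sqrt{2eu\lambda}$. Hence, by the definition of $\lambda$,
$$
\epsilon_2e^{\lambda}=(1+x^{-1})e^{u\lambda}\ge1+\sqrt{2ec\lambda}\,\sinh(\zeta/2)\ge1+\sqrt{8\lambda}\,\sinh(\zeta/2).
$$
So the number $\epsilon$ in (3.1) is at most $\epsilon_2$. Intersect the event of Proposition 3.1 with $\{|\log(\widehat v/v)|\le\zeta\}$ and take $w=\widehat v$. This gives the first inequality. The other two follow from $e^{-\zeta}\le\widehat v/v\le e^\zeta$. $\square$

Proposition 4.5 of [1] is the case where $\psi$ is the narrowest function allowed by (2.1) and $c=(a+1)/3\simeq1.81$, which exceeds $4/e\simeq1.47$. The scale is the same, because the factor written $1+\gamma$ in [1] equals $1/(1-\eta)$. The conditions $u<1$ and $\eta<1$ are those under which that scale is defined.

The parameters $x$ and $c$ serve only to match the original statement. In practice it is better to solve (3.1) for $\lambda$. For fixed $\epsilon$ and small $\zeta$, the excess $\lambda-\log(\epsilon^{-1})$ is then of order $\zeta$, against $\zeta^{2/3}$ for the best choice of $x$.

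## 4. A variance estimate under a kurtosis bound

Corollary 3.3, like the original statement, takes $\widehat v$ as given. To make its application self-contained, we recall how $\widehat v$ is obtained when $v$ is the exact variance and $\mathbb E[(Y_1-m)^4]\le\kappa v^2$ for a known $\kappa$. The construction and the argument are Catoni's [1, Section 4.1], and nothing above depends on them.

Let $2\le p\le n$, and split the sample into $q=\lfloor n/p\rfloor$ blocks of size at least $p$. Let $V_\ell$ be the unbiased sample variance of block $\ell$. For $\epsilon_1\in(0,1)$, put
$$
h=\frac1p\Bigl(\kappa-1+\frac2{p-1}\Bigr),\qquad y=\frac{2\log(\epsilon_1^{-1})}{q},\qquad\delta=\sqrt{\frac yh},
$$
$$
Q(\beta)=\frac1q\sum_{\ell=1}^q\psi(\beta V_\ell-\delta),\qquad\widehat\beta=\inf\{\beta>0:Q(\beta)\ge-y\}.
$$

**Proposition 4.1.** *Suppose that $\xi\in(0,\delta)$ satisfies*
$$
\tfrac12(1+h)\xi^2-(1+h\delta)\xi+2y\le0 . \tag{4.1}
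$$
*Put $\widehat v=\sqrt{\delta(\delta-\xi)}/\widehat\beta$, with $\widehat v=1$ if $\widehat\beta\in\{0,\infty\}$. With probability at least $1-2\epsilon_1$,*
$$
|\log(\widehat v/v)|\le\zeta=-\tfrac12\log(1-\xi/\delta).
$$

The proof is in Section 5.2.

For example, take $p=2$, so that $h=(\kappa+1)/2\ge1$. If $16hy<1$, then $\xi=4y$ is admissible and $\zeta=-\frac12\log(1-4\sqrt{hy})$. Fix $\kappa$ and $\epsilon$, and choose $\epsilon_1=\epsilon/n$, $\epsilon_2=\epsilon-\epsilon_1$ and $x=\zeta^{-1/2}$ in Corollary 3.3. As $n\to\infty$, we have $\zeta\to0$ and $\lambda\to\log(\epsilon^{-1})$. We obtain an observable confidence interval of level $1-2\epsilon$. On the event of the corollary, its half-width is equivalent to $\sqrt{2v\log(\epsilon^{-1})/n}$.

## 5. Proofs

### 5.1. Proof of Lemma 2.1

The identity $2\varphi=1+(\varphi')^2$ gives
$$
M(\alpha)\ge\tfrac12\qquad\text{and}\qquad(\varphi')^2/\varphi\le2 .
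$$
Fix $\alpha$, and let $\mathbb E_\alpha$ be the expectation under the probability measure with density $Z(\alpha)$. As this density is a product, the $X_i$ remain independent. Put $S_i=X_i\varphi'(\alpha X_i)/\varphi(\alpha X_i)$. Then
$$
\mathbb E_\alpha(S_i)=\frac{\mathbb E(X_i+\alpha X_i^2)}{M(\alpha)}=\frac{M'(\alpha)}{M(\alpha)},\qquad
\mathbb E_\alpha(S_i^2)=\frac1{M(\alpha)}\,\mathbb E\Bigl[X_i^2\,\frac{\varphi'(\alpha X_i)^2}{\varphi(\alpha X_i)}\Bigr]\le4\sigma^2 .
$$
The first equality shows that $Z'(\alpha)/Z(\alpha)=\sum_i[S_i-\mathbb E_\alpha(S_i)]$. By the Cauchy–Schwarz inequality and independence,
$$
\mathbb E|Z'(\alpha)|=\mathbb E_\alpha\Bigl|\sum_{i=1}^n\bigl[S_i-\mathbb E_\alpha(S_i)\bigr]\Bigr|\le2\sigma\sqrt n .
$$
Integrating $Z'$ from each endpoint to a point where $Z$ is maximal, we get
$$
2\sup_{[\alpha_-,\alpha_+]}Z\le Z(\alpha_-)+Z(\alpha_+)+\int_{\alpha_-}^{\alpha_+}|Z'(\alpha)|\,\mathrm d\alpha .
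$$
Take expectations, using $\mathbb E\,Z(\alpha_\pm)=1$ and Tonelli's theorem. $\square$

### 5.2. Proof of Proposition 4.1

The unbiased sample variance of $k$ observations has mean $v$ and variance $\frac1k\bigl\{\mathbb E[(Y_1-m)^4]-\frac{k-3}{k-1}v^2\bigr\}$. This is at most $hv^2$ when $k\ge p$. So for $t\in\{0,\xi\}$, the independent variables $(\delta-t)V_\ell/v-\delta$ have mean $-t$ and second moment at most $t^2+h(\delta-t)^2$.

By (2.1), Markov's inequality and $h\delta^2=y$,
$$
\mathbb P\bigl[Q(\delta/v)\le-y\bigr]\le\exp\bigl\{q\bigl(-y+h\delta^2/2\bigr)\bigr\}=e^{-qy/2}=\epsilon_1 .
$$
Using also (4.1),
$$
\mathbb P\bigl[Q\bigl((\delta-\xi)/v\bigr)\ge-y\bigr]\le\exp\Bigl\{q\Bigl(y-\xi+\frac{\xi^2+h(\delta-\xi)^2}{2}\Bigr)\Bigr\}\le e^{-qy/2}=\epsilon_1 .
$$
The function $Q$ is non-decreasing. Outside these two events we therefore have $\delta-\xi\le v\widehat\beta\le\delta$, which is the claim. $\square$

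## 6. Independent observations with different distributions

Section 8 of [1] extends the known-variance bound to independent $Y_i$ with different distributions, setting
$$
m=\frac1n\sum_{i=1}^n\mathbb E(Y_i),\qquad v=\frac1n\sum_{i=1}^n\mathbb E\bigl[(Y_i-m)^2\bigr].
$$
Our argument gives this extension for an estimated variance as well. Normalize the $i$-th factor of $Z$ by $M_i(\alpha)=\mathbb E\,\varphi(\alpha X_i)$. The variables $X_i=\pm(Y_i-m)-d$ satisfy $\sum_i\mathbb E(X_i)=-nd$ and $\sum_i\mathbb E(X_i^2)=n\sigma^2$. Hence, under (2.2), for $\alpha\in[\alpha_-,\alpha_+]$,
$$
\sum_{i=1}^n\mathbb E_\alpha(S_i^2)\le4n\sigma^2,\qquad\prod_{i=1}^nM_i(\alpha)\le\exp\Bigl\{\sum_{i=1}^n\bigl[M_i(\alpha)-1\bigr]\Bigr\}\le e^{-\lambda}.
$$
These are the only two estimates needed for Proposition 2.2, so it remains true, together with all of Section 3.

## 7. Conclusion

Catoni's bounds for a known and for an estimated variance both follow from Markov's inequality applied to $\sup_\alpha Z(\alpha)$. Allowing the sample to choose the scale within an interval multiplies the failure bound by $1+(\alpha_+-\alpha_-)\sigma\sqrt n$. This factor is computed from the polynomial $\varphi$ alone, which is why the influence function need be neither bounded nor smooth.
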